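# The Exact Minimax Efficiency of Large Markowitz Portfolios with Skewed and Heavy-Tailed Returns

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how much of the maximum Sharpe ratio can be learned, under a risk constraint, when the optimal portfolio obeys an $\ell_1$ bound and returns are not normal. We assume i.i.d. returns, bounded asset variances, a bounded moment of order $q>4$ for standardized portfolio returns, and a squared maximum Sharpe ratio $\theta$ bounded away from zero and infinity. Correlations are arbitrary. The number of assets $N$ is much larger than $\sqrt T$ times the $\ell_1$ bound, and $\log N=o(T)$, where $T$ is the sample size. We construct a portfolio that asymptotically meets the risk constraint and attains the squared Sharpe ratio $S$ solving
$$\theta-S=\gamma\sqrt{\theta\,(1+2\varsigma\sqrt S+\kappa S)}.$$
Here $\gamma<\sqrt\theta$ is explicit in $N$, $T$ and the $\ell_1$ bound, and $\varsigma$ and $\kappa\ge1+\varsigma^2$ bound coskewness and cokurtosis. The loss $\theta-S$ need not be small. If $\varsigma>0$ or $(\varsigma,\kappa)=(0,1)$, and the moment bound is large enough, no rule has an asymptotically smaller worst-case loss, even by a constant factor. The estimator is explicit but does not run in polynomial time.

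**Keywords:** Markowitz optimization; Heavy tails; Coskewness; Exact minimax risk; Sequential aggregation

## 1 INTRODUCTION

### 1.1 Efficiency and Risk Control for Large Portfolios

Consider $N$ assets whose excess returns have mean $\mu$ and covariance matrix $\Sigma\succ0$, and let $\theta=\mu'\Sigma^{-1}\mu$. Under a risk constraint $\sigma$, the optimal portfolio of Markowitz (1952) is $w^*=\sigma\Sigma^{-1}\mu/\sqrt\theta$. An investor with $T$ observations seeks an estimate $\widehat w$ such that
$$\mu'\widehat w-\sigma\sqrt\theta\xrightarrow{P}0\qquad\text{and}\qquad\sqrt{\widehat w'\Sigma\widehat w}\xrightarrow{P}\sigma. \tag{1.1}$$
Theorem 1 of Ao, Li and Zheng (2017) shows that their MAXSER portfolio achieves (1.1) if returns are normal, the variances and $\theta$ are bounded, $\|w^*\|_1\le\lambda$ for a constant $\lambda$, and $N/T\to\rho\in(0,1)$. Their Remark 3 leaves heavy tails to later work.

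### 1.2 Challenges Beyond Normality

The error bound behind that theorem has order $\lambda^2\sqrt{\log N/T}$. It does not tell us how large $\lambda$ can be, what remains achievable when (1.1) is out of reach, or how the answers depend on the distribution of returns.

Two difficulties arise. With few moments and many assets, some sample moments are very inaccurate. Moreover, when the loss is of constant order, so is the gap between in-sample and out-of-sample risk. A deviation bound with an unspecified constant cannot then identify the attainable Sharpe ratio.

### 1.3 Existing Results

Chen, Ding, Li and Zheng (2026) extend MAXSER to $N\gg T$ and develop screening and inference. Uematsu and Tanaka (2026) treat $N/T\to\infty$ by screening assets before estimating weights. Chen, Xu and Wu (2016) prove ratio consistency of sparse portfolios under moment and dependence conditions. Fan, Weng and Zhou (2019) find minimax rates for $\theta$ and for a sparse $\Sigma^{-1}\mu$, up to constants, with sub-Gaussian returns and eigenvalues bounded below.

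In regression, Tsybakov (2003) and Bellec (2019) obtain optimal rates over convex hulls of correlated regressors, and Lugosi and Mendelson (2019) treat sparse recovery with heavy tails. These results also hold up to constants. Donoho and Johnstone (1994) find exact constants over $\ell_1$ balls, in a model with independent normal noise of known variance. None of these papers gives an exact efficiency bound for non-normal returns.

### 1.4 Our Contributions

We work under Assumptions A1–A5 below, whose main requirements are i.i.d. returns, more than four moments and an $\ell_1$ bound.

1. We construct a portfolio that respects the risk constraint and loses at most $(1+\epsilon)\Delta$ in squared Sharpe ratio, with probability tending to one. The quantity $\Delta$ is explicit and need not tend to zero (Theorem 1).
2. We show that every rule loses at least $(1-\epsilon)\Delta$ in some market, provided $\varsigma>0$ or $(\varsigma,\kappa)=(0,1)$ and the moment bound is large enough (Theorem 2). In particular, heavy tails in independent shocks cost nothing to first order in the worst case. Common volatility that rises when the market falls does have a cost, which we compute.
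3. For $N\gtrsim T$ and $\log N=o(T)$, we show that (1.1) is uniformly achievable if and only if $\lambda^2\log(e+N/T)=o(T)$ (Corollary 1). When $N\asymp T$, this replaces a bounded $\lambda$ by $\lambda=o(\sqrt T)$, and normality is not needed.

Several of our tools are borrowed. Random sparsification is due to Maurey (Pisier, 1981), and the median of means to Nemirovsky and Yudin (1983). Our truncation is in the spirit of Catoni (2012). Aggregation by stochastic approximation follows Juditsky and Nemirovski (2000). The multiplicative update and its second-order analysis come from Cesa-Bianchi, Mansour and Stoltz (2007), Gaillard, Stoltz and van Erven (2014) and Wintenberger (2017). Gaillard and Wintenberger (2018) run such updates on grids in the $\ell_1$ ball. The lower bound uses the near-threshold spikes of Donoho and Johnstone (1994), placed in independent blocks as in Johnstone (2019).

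To these we add a sparsification whose error is small in every single direction, a shrunken benchmark that keeps the analysis exact for large losses, and a least favorable market with two volatility states.

## 2 The Methodology

### 2.1 Coskewness and Cokurtosis in a Large Market

We observe $T$ i.i.d. copies of the return vector $r$. Let $\zeta=\Sigma^{-1/2}(r-\mu)$. Fix $q>4$, $A\ge1$, $\varsigma\ge0$, $\kappa\ge1+\varsigma^2$, $0<\theta_-\le\theta_+$ and $L,\sigma>0$. The law of $r$, as well as $N$ and $\lambda$, may vary with $T$.

**Assumption:**

**A1** $E|x'\zeta|^q\le A^q$ for every unit vector $x$.

**A2** For every unit vector $x$ and positive semidefinite matrix $M$,
$$\big|E[(x'\zeta)\,\zeta'M\zeta]\big|\le\varsigma\operatorname{tr}M+A\|M\|_F,\qquad E[(x'\zeta)^2\,\zeta'M\zeta]\le\kappa\operatorname{tr}M+A\|M\|_F.$$

**A3** $\theta_-\le\theta\le\theta_+$ and $\max_j\Sigma_{jj}\le L$.

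**A4** $\|w^*\|_1\le\lambda$.

**A5** With $\Gamma:=\lambda\sqrt L/\sigma$, we have $\liminf\Gamma>1$, $N/(\Gamma\sqrt T)\to\infty$ and $\log N=o(T)$.

**Remark 1.** When $M$ has trace one and a small Frobenius norm $\|M\|_F$, the variable $\zeta'M\zeta$ measures market-wide volatility. Assumption A2 bounds its comovement with a portfolio return and with the square of that return. Assumptions A3 and A4 already force $\Gamma\ge1$.

The next result shows that A2 excludes no law satisfying A1. Its role is to assign the two parameters.

**Proposition 1.** *Let $\xi$ have independent standardized coordinates with uniformly bounded $q$-th moments, and let $B$ have full row rank. For large enough $A$, Assumptions A1 and A2 hold in each of the following cases.*

*(i) $r=\mu+B\xi$, with $(\varsigma,\kappa)=(0,1)$.*

*(ii) $r=\mu+hB\xi$, where the scalar $h$ is independent of $\xi$, $Eh^2=1$ and $E|h|^q$ is bounded, with $(\varsigma,\kappa)=(0,Eh^4)$.*

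*(iii) Any law satisfying A1 in which all portfolios have kurtosis at most $\kappa$, with $\varsigma=\sqrt{\kappa-1}$.*

Normal returns fall under (i). Multivariate $t$ returns with six degrees of freedom fall under (ii), with $q=5$ and $\kappa=2$.

### 2.2 The Efficiency Formula

Define
$$t=\sqrt{2\log\frac{N}{\Gamma\sqrt T}},\qquad\tau=\frac t{\sqrt T},\qquad\gamma=\tau\sqrt{\Gamma^2-1},\qquad\omega(S)=\sqrt{1+2\varsigma\sqrt S+\kappa S}.$$
If $\gamma<\sqrt\theta$, let $S^*$ be the unique solution in $(0,\theta)$ of
$$\theta-S^*=\gamma\sqrt\theta\,\omega(S^*). \tag{2.1}$$
Otherwise let $S^*=0$. Set
$$\Delta=\theta-S^*.$$
Under A3 and A5, we have $t\to\infty$, $\tau\to0$ and $\Delta\asymp\min(1,\Gamma\tau)$.

### 2.3 A Sequential Estimator

Rescale returns so that $L=1$. The estimator has two tuning constants $\delta,\eta\in(0,1/4)$. Put
$$m=\lfloor\delta T\rfloor,\qquad b=\lceil1/\delta\rceil+1,\qquad n=\lfloor(T-2m)/b\rfloor.$$
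Split the data into a pilot sample of size $m$, then $n$ blocks of size $b$, and a validation sample of size $m$. Let $\widehat\mu_i$ and $\widehat\Sigma_i$ be the sample mean and unbiased sample covariance matrix of block $i$. Write
$$\mathcal Z(k)=\{y\in\mathbb Z^N:\|y\|_1\le k\}.$$

**Step 1 (A rough measure of risk).** Divide the pilot sample into groups of size $\lceil16A^4\rceil$. Let $\operatorname{med}(y)$ be the median, over groups, of the sample variance of $y'r$. Put $k_0=\lceil\delta^2\Gamma/\tau\rceil$. For $w\ne0$, let $Y_w$ be the sum of $k_0$ independent draws, each equal to $\operatorname{sign}(w_j)e_j$ with probability $|w_j|/\|w\|_1$. Define $\nu(0)=0$ and
$$\nu(w)^2=2(\|w\|_1/k_0)^2\,E\operatorname{med}(Y_w),$$
where the expectation is over the draws only.

**Step 2 (Sparse portfolios).** Let $\mathcal G$ consist of the integer powers of $1+\delta$ in $[\delta,1/\delta]$. Perform this step and the next for every pair $(a,\bar\ell)$ with $a\eta/(b\tau)\in\mathcal G$ and $\bar\ell/\Gamma\in\mathcal G$.

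Put $k=\lceil\bar\ell/a\rceil$ and $\mathcal Z=\mathcal Z(k+\lceil k^{7/8}\rceil)$. For $y\in\mathcal Z$, let $u(y)=ay$ if $\nu(ay)\le\eta^{-3/4}$, and $u(y)=0$ otherwise.

**Step 3 (Updating).** Start from $W_0(y)=1/|\mathcal Z|$. For $i=1,\dots,n$, set
$$w_i=\frac{\sum_yW_{i-1}(y)u(y)}{\sum_yW_{i-1}(y)},\qquad c_i=\frac1{\max\{1,\delta^2\nu(w_i)\}},$$
$$X_i(y)=\eta c_i\,(u(y)-w_i)'(\widehat\mu_i-\widehat\Sigma_iw_i),\qquad P_i(y)=\min\{\delta,\ \delta^2\eta^2\nu(u(y)-w_i)^2\},$$
$$f_i(y)=1+[X_i(y)]_\delta-P_i(y),\qquad W_i(y)=W_{i-1}(y)f_i(y).$$
Here $[\cdot]_\delta$ denotes clipping to $[-\delta,\delta]$. The candidate $\bar w$ is the average of those $w_i$ for which $c_i=1$. It is zero if there are none.

**Step 4 (Risk calibration).** Add $e_1$ to the candidates, and discard any with zero variance on the validation sample. Scale each remaining candidate to have validation standard deviation $\sigma(1-\sqrt{t/T})$. Let $\widehat w$ be the one with the largest validation mean, or zero if none remains.

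Like MAXSER in its theoretical form, the estimator uses $\lambda$. It does not use $\theta$.

### 2.4 Main Result I: The Formula Is Attained

**Theorem 1.** *Assume A5 and let $\epsilon\in(0,1)$. There are $\delta$ and $\eta$, depending only on $\epsilon$, the fixed constants and $\liminf\Gamma$, such that*
$$(1-\tau)\sigma\le\sqrt{\widehat w'\Sigma\widehat w}\le\sigma\qquad\text{and}\qquad(\mu'\widehat w)_+^2\ge\sigma^2\big(\theta-(1+\epsilon)\Delta\big)$$
*with probability tending to one, uniformly over markets satisfying A1–A4.*

### 2.5 Main Result II: No Rule Does Better

Let $SR(w)=\mu'w/\sqrt{w'\Sigma w}$, with $SR(0)=0$.

**Theorem 2.** *Assume A5, and suppose that $\varsigma>0$ or $(\varsigma,\kappa)=(0,1)$. There is a constant $A_0(q,\varsigma,\kappa)$ such that the following holds for $A\ge A_0$. Fix $\theta\in[\theta_-,\theta_+]$ and $\epsilon\in(0,1)$. For every sequence of possibly randomized rules $\widetilde w$, there are markets satisfying A1–A4, with squared maximum Sharpe ratio $\theta$, in which*
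$$P\big(SR(\widetilde w)^2\le\theta-(1-\epsilon)\Delta\big)\to1.$$
*When $(\varsigma,\kappa)=(0,1)$, these markets can be taken normal.*

Under the conditions of Theorem 2, $\Delta$ is therefore the exact asymptotic minimax loss.

### 2.6 Consequences

**Corollary 1.** *Suppose that $\liminf N/T>0$, $\log N=o(T)$, $\liminf\Gamma>1$ and $A\ge A_0(q,0,1)$. Some rule achieves (1.1) uniformly over A1–A4 if and only if*
$$\lambda^2\log(e+N/T)=o(T).$$

**Remark 2.** In the regime of Ao, Li and Zheng (2017), $\lambda$ is fixed and $N\asymp T$. Then $t^2\sim\log T$, and
$$\Delta\sim\sqrt{(\Gamma^2-1)\,\theta\,(1+2\varsigma\sqrt\theta+\kappa\theta)\,\frac{\log T}{T}}.$$
At $\theta=0.3$, moving from $(\varsigma,\kappa)=(0,1)$ to $(1,2)$ raises the minimax loss by about 44%. The factor $\omega^2$ resembles, but differs from, the variance of a single estimated Sharpe ratio in Mertens (2002).

**Remark 3.** The value of $S^*$ depends on $\varsigma$ and $\kappa$, but the boundary $\gamma=\sqrt\theta$ at which it reaches zero does not.

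## 3 CONCLUSION

For i.i.d. returns satisfying A1–A5, equation (2.1) gives a squared Sharpe ratio that can be attained under the risk constraint. Under the conditions of Theorem 2 it cannot be improved, and the return distribution enters only through coskewness and cokurtosis.

Some questions remain open. For $\varsigma=0$ and $\kappa>1$, we prove attainability but not optimality of the constant. Our estimator sums over superpolynomially many portfolios, and we do not know whether a polynomial-time rule has the same guarantee under A1–A5. Serial dependence and unconstrained factor positions are not treated.

## Appendix A Proof of Proposition 1

Assumptions A1 and A2 pass from an isotropic vector $\xi$ to $O\xi$ whenever $OO'=I$. Indeed, $x\mapsto O'x$ preserves length, and $M\mapsto O'MO$ preserves trace and Frobenius norm. In (i) and (ii) we may therefore work with $\xi$ and $h\xi$.

For (i), A1 follows from Rosenthal's inequality. For a unit vector $x$, expansion gives
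$$E[(x'\xi)\xi'M\xi]=\sum_jx_jM_{jj}E\xi_j^3,$$
$$E[(x'\xi)^2\xi'M\xi]=\operatorname{tr}M+2x'Mx+\sum_j(E\xi_j^4-3)x_j^2M_{jj}.$$
Every term other than $\operatorname{tr}M$ is $O(\|M\|_F)$.

For (ii), multiply the three moments by $E|h|^q$, $Eh^3$ and $Eh^4$, respectively.

For (iii), the Cauchy–Schwarz inequality gives, for unit vectors $x$ and $v$,
$$\big|E[x'\zeta\,((v'\zeta)^2-1)]\big|\le\sqrt{\kappa-1},\qquad E[(x'\zeta)^2(v'\zeta)^2]\le\kappa.$$
Sum these over a spectral decomposition of $M$. □

## Appendix B Proof of Theorem 1

**Notation.** We take $L=1$. Write $\langle u,w\rangle=u'\Sigma w$ and $\|w\|^2=\langle w,w\rangle$, and let $|\cdot|$ be the Euclidean norm. Put $w^\circ=\Sigma^{-1}\mu$. Then
$$\mu'w=\langle w^\circ,w\rangle,\qquad\|w^\circ\|^2=\theta,\qquad\|w^\circ\|_1\le\Gamma\sqrt\theta,\qquad\|e_j\|\le1.$$
Constants $C,c>0$ may depend on $\epsilon$, the fixed constants and $\liminf\Gamma$, but not on $\delta$, $\eta$ or $T$. We first take $\delta$ small, then $\eta$ small given $\delta$, and then let $T\to\infty$ along an arbitrary sequence of markets. Since the sequence is arbitrary, the conclusions are uniform.

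We have $|\mathcal Z(k)|\le\binom{2N+k}{k}$. If $k\asymp\Gamma/\tau$, then $k\to\infty$ and $N/k\asymp te^{t^2/2}$, so
$$\log|\mathcal Z(k)|\le k\log\frac{e(2N+k)}k=(1+o(1))\frac{kt^2}2. \tag{B.1}$$

### B.1 Three Lemmas

**Lemma 1.** *Suppose that $\gamma<\sqrt\theta$ and $\delta$ is small. With probability tending to one,*
$$\|w\|^2\le\nu(w)^2\le3\|w\|^2+3\|w\|_1^2/k_0\qquad\text{for all }w\in\mathbb R^N.$$

*Proof.* Fix $y$. In a group of size $g=\lceil16A^4\rceil$, the sample variance of $y'r$ has mean $\|y\|^2$ and variance at most $A^4\|y\|^4/g$. It therefore lies in $[\frac12\|y\|^2,\frac32\|y\|^2]$ with probability at least $3/4$. By Hoeffding's inequality, the median falls outside this interval with probability at most $e^{-c\delta T}$.

By (B.1), $\log|\mathcal Z(k_0)|\le C\delta^2\Gamma\tau T\le C\delta^2T$. A union bound thus covers all $y\in\mathcal Z(k_0)$.

Finally, $(\|w\|_1/k_0)Y_w$ has mean $w$, and its mean squared norm lies between $\|w\|^2$ and $\|w\|^2+\|w\|_1^2/k_0$. □

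The next lemma adds a correction step to Maurey's argument. The correction is what makes the Frobenius terms in A2 negligible.

**Lemma 2.** *Let $\|v\|_1\le ka$. There is a random $y\in\mathcal Z(k+\lceil k^{7/8}\rceil)$ such that $U=\Sigma^{1/2}(ay-v)$ and $M_0=EUU'$ satisfy*
$$\operatorname{tr}M_0\le ka^2-\|v\|^2/k+o(ka^2),\qquad\|M_0\|_{op}=o(ka^2)$$
*as $k\to\infty$, uniformly in the other quantities.*

*Proof.* By scaling, take $a=1$. Let $Q,Q_1,\dots,Q_k$ be i.i.d. in $\{0,\pm e_1,\dots,\pm e_N\}$ with mean $v/k$. The covariance matrix $K$ of $\Sigma^{1/2}Q$ has trace at most $1-\|v\|^2/k^2$. Put $U_0=\Sigma^{1/2}(\sum_iQ_i-v)$. Then $EU_0U_0'=kK$. Also $E|U_0|^4\le Ck^2$, because the summands are independent, centered and bounded.

Let $\Pi$ project onto the eigenvectors of $K$ with eigenvalues above $k^{-1/4}$. For $x$ in its range, put $\phi=x'K^+\Sigma^{1/2}(Q-EQ)$, where $K^+$ is the pseudoinverse, and let $w_x=E[\phi Q]$. Then
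$$\Sigma^{1/2}w_x=x,\qquad\|w_x\|_1\le(E\phi^2)^{1/2}=(x'K^+x)^{1/2}\le k^{1/8}|x|.$$

Apply this with $x=\Pi U_0\mathbf 1\{|U_0|\le k^{3/4}\}$, so that $\|w_x\|_1\le k^{7/8}$. Given $Q_1,\dots,Q_k$, draw $\lceil k^{7/8}\rceil$ further i.i.d. elements of $\{0,\pm e_j\}$ whose sum has mean $-w_x$. Let $y$ be the sum of all the draws. Then
$$U=(I-\Pi)U_0+\Pi U_0\mathbf 1\{|U_0|>k^{3/4}\}+U_1,\qquad E|U_1|^2\le\lceil k^{7/8}\rceil.$$
The middle term has mean square at most $E|U_0|^4/k^{3/2}=O(\sqrt k)$. The second-moment matrix of the first term has trace at most $k\operatorname{tr}K$ and operator norm at most $k^{3/4}$. Both claims follow from the triangle inequality in $L^2$. □

**Lemma 3.** *For deterministic $u$ and $w$, let $g=\widehat\mu_i-\widehat\Sigma_iw$, $x=\Sigma^{1/2}w$, $\tilde x=\Sigma^{1/2}u$ and $p=q/2>2$. Then*
$$Eu'g=\langle u,w^\circ-w\rangle,\qquad(E|u'g|^p)^{1/p}\le C(1+\|w\|)\|u\|, \tag{B.2}$$
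$$E(u'g)^2\le\langle u,w^\circ-w\rangle^2+\frac{E[(1-x'\zeta)^2(\tilde x'\zeta)^2]}b+\frac{2\|u\|^2\|w\|^2}{b(b-1)}. \tag{B.3}$$

*Proof.* With sums over the block,
$$u'g=u'\mu+\frac1b\sum_s(1-x'\zeta_s)\tilde x'\zeta_s+\frac1{b(b-1)}\sum_{s\ne s'}(\tilde x'\zeta_s)(x'\zeta_{s'}).$$
This gives the mean. Assumption A1 and the Hölder and Minkowski inequalities give the moment bound. The last term is centered and uncorrelated with the first sum. Its variance is $(|x|^2|\tilde x|^2+(x'\tilde x)^2)/(b(b-1))$, which yields (B.3). □

### B.2 A Preliminary Theorem

**Theorem 3.** *Assume A1–A5 and $(1+\epsilon)\Delta<\theta$. Let $d=(1+\epsilon/2)\Delta$. For suitable $\delta$ and $\eta$, with probability tending to one, some candidate from Step 3 satisfies $\|\bar w-w^\circ\|^2<d$.*

*Proof.* Here $\gamma<\sqrt\theta$ and $\Delta\asymp\Gamma\tau$. We condition on a pilot sample for which the conclusion of Lemma 1 holds.

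**1. A shrunken benchmark.** Put $z=\sqrt{\theta-d}$ and $\omega=\omega(z^2)$. Then $\epsilon\theta/4\le z^2\le S^*$, so (2.1) gives
$$\gamma\sqrt\theta\,\omega\le\Delta\le(1-\epsilon/3)d. \tag{B.4}$$
Let $\alpha_1=1+\varsigma z$ and $\alpha_2=\kappa+\varsigma/z$. Then $\alpha_1+\alpha_2z^2=\omega^2$, and
$$1+2\varsigma\|w\|+\kappa\|w\|^2\le\alpha_1+\alpha_2\|w\|^2. \tag{B.5}$$
Define
$$\beta=\frac{\omega^2}{\omega^2+d\alpha_2},\qquad v=\beta w^\circ.$$
We have $c\le\beta\le1$ and $\|v-w^\circ\|\le C\Delta$. For every $w$,
$$\langle v-w,w^\circ-w\rangle-\frac{\beta d}{2\omega^2}(\alpha_1+\alpha_2\|w\|^2)=\frac{\beta d}2+\frac{1+\beta}2\big(\|w-w^\circ\|^2-d\big). \tag{B.6}$$
To check this, use $\beta d\alpha_2/\omega^2=1-\beta$. Both sides reduce to $\frac{\beta d}2+\frac{1+\beta}2(\|w\|^2-2\mu'w+z^2)$.

**2. Choice of the candidate.** Put
$$\ell=\beta\Gamma\sqrt\theta,\qquad a_*=\frac{b\tau}{\eta\omega\sqrt{1-\Gamma^{-2}}},\qquad V=a_*\ell(1-\Gamma^{-2})=\frac{b\beta\gamma\sqrt\theta}{\eta\omega}.$$
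Note that $\|v\|_1\le\ell$ and $\|v\|=\ell/\Gamma$. For small $\delta$, the grid contains a pair with $a/a_*$ and $\bar\ell/\ell$ both in $[1,1+\delta]$. We analyze that pair.

We have $k\asymp\Gamma/\tau$, $\ell\le ka\le(1+C\delta)\ell$ and $n\ge(1-3\delta)T/b$. By (B.1) and (B.4),
$$\frac{\eta V}b\le\frac{\beta d}{\omega^2},\qquad\frac{\log|\mathcal Z|}{\eta n}\le(1+C\delta)\frac{\beta\gamma\sqrt\theta\,\omega}2\le\Big(1-\frac\epsilon4\Big)\frac{\beta d}2. \tag{B.7}$$

Every vector to which $\nu$ is applied has $\ell_1$ norm at most $C\Gamma$. For these vectors Lemma 1 gives
$$\|w\|^2\le\nu(w)^2\le3\|w\|^2+C\Delta/\delta^2. \tag{B.8}$$
Let $R=\eta^{-3/4}$. Then $\|u(y)\|\le R$, $\|w_i\|\le R$ and $1/c_i\le R$. Consequently,
$$c_i(1+\|w_i\|)\le2\delta^{-2},\qquad\eta^2\le\eta^{1/4}\cdot\eta c_i. \tag{B.9}$$

Let $E_\star$ denote averaging over the random $y$ of Lemma 2, and let $M$ be the second-moment matrix of $\Sigma^{1/2}(u(y)-v)$ under $E_\star$. By (B.8), Step 2 replaces $ay$ by zero only if $\|ay-v\|>R/3$. Markov's inequality therefore gives
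$$M\preceq M_0+\frac{9\operatorname{tr}M_0}{R^2}\,\Sigma^{1/2}vv'\Sigma^{1/2}.$$
Since $\Gamma$ is bounded away from one, $ka^2\le CV$ and $ka^2-\|v\|^2/k\le(1+C\delta)V$. For large $T$, Lemma 2 now yields
$$\operatorname{tr}M\le(1+C\delta)V,\qquad\|M\|_{op}\le C\eta^{3/2}V,\qquad\|M\|_F\le C\eta^{3/4}V. \tag{B.10}$$

**3. Two supermartingales.** Let $E_i$ denote expectation given the pilot sample and the blocks before $i$. For small $\eta$, (B.8) shows that the minimum defining $P_i$ equals its second argument. By (B.2) and (B.9),
$$E_i\big|X_i-[X_i]_\delta\big|\le\delta^{1-p}\big(C\delta^{-2}\eta\|u-w_i\|\big)^p\le\delta^2\eta^2\|u-w_i\|^2\le P_i. \tag{B.11}$$
The middle inequality holds for small $\eta$ because $p>2$ and $\eta\|u-w_i\|\le2\eta^{1/4}$.

The definition of $w_i$ gives $\sum_yW_{i-1}(y)X_i(y)=0$. By (B.11), $\sum_yW_i(y)$ is therefore a positive supermartingale starting at one. Put $Y_i=E_\star\log f_i(y)$. Each $W_n(y)$ is at most the total, so
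$$\sum_iY_i\le\log|\mathcal Z|+\log\sum_yW_n(y).$$

Next, $|Y_i|\le1$, so $e^{-\delta Y_i}\le1-\delta Y_i+\delta^2Y_i^2$. Hence
$$\exp\Big\{\delta\sum_{j\le i}\big(E_jY_j-\delta E_jY_j^2-Y_j\big)\Big\}$$
is also a supermartingale. Since $n\Delta\to\infty$, Markov's inequality applied to both shows that, with probability tending to one,
$$\sum_i(E_iY_i-\delta E_iY_i^2)\le\log|\mathcal Z|+\delta\eta n\Delta. \tag{B.12}$$

For $|x|\le2\delta$, we have $\log(1+x)-\delta\log^2(1+x)\ge x-(1+C\delta)x^2/2$. Take $x=[X_i]_\delta-P_i$. Since $P_i\le\delta$, we have $x^2\le(1+\delta)X_i^2+2P_i$. Jensen's inequality and (B.11) give
$$E_iY_i-\delta E_iY_i^2\ge E_\star\Big[E_iX_i-\frac{1+C\delta}2E_iX_i^2-CP_i\Big]. \tag{B.13}$$

**4. The three terms in (B.13).** Let $D_i=\|w_i-w^\circ\|^2$ and $g_i=\widehat\mu_i-\widehat\Sigma_iw_i$. Both $\|v-w_i\|^2$ and $\Delta(1+\|w_i\|^2)$ are at most $C(\Delta+D_i)$.

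For the first term, (B.7) and (B.10) give $\|E_\star u-v\|^2\le\|M\|_{op}\le\delta^2\Delta$ when $\eta$ is small. By (B.2),
$$E_\star E_iX_i\ge\eta c_i\big\{\langle v-w_i,w^\circ-w_i\rangle-\delta(\Delta+D_i)\big\}. \tag{B.14}$$

For the second term, apply (B.3) to $u-v$, average over $y$ and use A2. This gives
$$E_\star E_i\big((u-v)'g_i\big)^2\le\|M\|_{op}D_i+\frac{\big(1+2\varsigma\|w_i\|+(\kappa+2\delta)\|w_i\|^2\big)\operatorname{tr}M+C(1+\|w_i\|^2)\|M\|_F}b.$$
By (B.5) and (B.10), for small $\eta$ the right side is at most
$$\frac Vb\big\{\alpha_1+\alpha_2\|w_i\|^2+C\delta(1+\|w_i\|^2)\big\}.$$
Now write $u-w_i=(u-v)+(v-w_i)$ and use $(x_1+x_2)^2\le(1+\delta)x_1^2+2x_2^2/\delta$. By (B.2) and (B.9), the part involving $v-w_i$ contributes at most
$$C\delta^{-5}\eta^2\|v-w_i\|^2\le\delta\eta c_i(\Delta+D_i)$$
to $E_\star E_iX_i^2$. Using $c_i^2\le c_i$ and (B.7), we obtain
$$\frac{1+C\delta}2E_\star E_iX_i^2\le\eta c_i\Big\{\frac{\beta d}{2\omega^2}(\alpha_1+\alpha_2\|w_i\|^2)+C\delta(\Delta+D_i)\Big\}. \tag{B.15}$$

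For the third term, (B.7)–(B.10) and $b\le2/\delta$ give
$$E_\star P_i\le\delta^2\eta^2\big(6\operatorname{tr}M+6\|v-w_i\|^2+C\Delta/\delta^2\big)\le C\delta\eta\Delta+C\delta\eta c_i(\Delta+D_i). \tag{B.16}$$

**5. Conclusion.** Insert (B.14)–(B.16) into (B.13) and apply the identity (B.6). For some constant $C_1$,
$$E_iY_i-\delta E_iY_i^2\ge\eta c_iF(D_i)-C\delta\eta\Delta,$$
where
$$F(D)=\frac{\beta d}2+\frac{1+\beta}2(D-d)-C_1\delta(\Delta+D).$$
For small $\delta$, the affine function $F$ is strictly increasing. On the event (B.12), the bound (B.7) then gives
$$\frac1n\sum_ic_iF(D_i)\le\Big(1-\frac\epsilon4\Big)\frac{\beta d}2+C\delta\Delta<F(d). \tag{B.17}$$

Suppose that $c_i<1$. Then $\nu(w_i)>\delta^{-2}$, and (B.8) gives $\nu(w_i)\le2\|w_i\|$. For small $\delta$ it follows that $F(D_i)\ge\|w_i\|^2/4$, and so
$$c_iF(D_i)\ge\delta^{-2}\|w_i\|/8\ge\delta^{-4}/16>F(d).$$
By (B.17), the set of indices with $c_i=1$ is therefore nonempty, and the average of $F(D_i)$ over it is below $F(d)$. The average of $D_i$ over this set is thus below $d$. Convexity gives $\|\bar w-w^\circ\|^2<d$. □

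### B.3 Proof of Theorem 1

The number of candidates is bounded, and they are independent of the validation sample. By A1 and Chebyshev's inequality, each nonzero candidate $w$ has validation mean $\mu'w+O_p(\|w\|/\sqrt T)$ and validation standard deviation $\|w\|(1+O_p(T^{-1/2}))$. Hence
$$\|\widehat w\|=\sigma(1-\sqrt{t/T})(1+O_p(T^{-1/2})),\qquad\mu'\widehat w\ge\sigma\max_wSR(w)-O_p(\sqrt{t/T}),$$
where the maximum is over nonzero candidates. Since $t\to\infty$, the claim about risk follows.

The claim about return is trivial if $(1+\epsilon)\Delta\ge\theta$. Otherwise, the candidate of Theorem 3 satisfies
$$2\mu'\bar w>\|\bar w\|^2+\theta-d\ge2\sqrt{\theta-d}\,\|\bar w\|.$$
It is therefore nonzero, with $SR(\bar w)>\sqrt{\theta-d}$. Since $\sqrt{t/T}=\tau/\sqrt t=o(\Delta)$, we conclude that
$$(\mu'\widehat w)_+^2\ge\sigma^2\big(\theta-(1+\epsilon/2)\Delta\big)-o_p(\Delta).\qquad\square$$

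## Appendix C Proof of Theorem 2

Take $L=1$. It suffices to prove the claim with $2\epsilon$ in place of $\epsilon$, for $\epsilon<1/2$. Put
$$d=(1-\epsilon)\Delta,\qquad z=\sqrt{\theta-d},\qquad\omega=\omega(z^2).$$
Since $z^2\ge S^*$, we have $\Delta\le\gamma\sqrt\theta\,\omega$. This also holds when $S^*=0$.

**1. A common shock and a common volatility.** If $(\varsigma,\kappa)=(0,1)$, let $\xi\sim N(0,1)$ and $h=1$.

If $\varsigma>0$, choose $J>0$ with $J-1/J=(\kappa-1)/\varsigma$. Then $J>\varsigma$, because $\kappa\ge1+\varsigma^2$. Let $\xi=-J$ with probability $1/(1+J^2)$, and $\xi=1/J$ otherwise. Set $h=\sqrt{1-\varsigma\xi}>0$.

In both cases,
$$E\xi=0,\qquad E\xi^2=Eh^2=1,\qquad E\xi h^2=-\varsigma,\qquad E\xi^2h^2=\kappa,\qquad Eh^4=1+\varsigma^2\le\kappa.$$

Let $G\sim N(0,I_N)$ be independent of $\xi$. The vector $\tilde\zeta=(\xi,hG)$ is isotropic. We claim that it satisfies A1 and A2 for some $A_0(q,\varsigma,\kappa)$. In the normal case this is Proposition 1(i). In the other case $\xi$ and $h$ are bounded, so A1 holds. For a unit vector $x=(x_0,x_1)$, conditioning on $\xi$ and computing normal moments gives
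$$E[(x'\tilde\zeta)\tilde\zeta'M\tilde\zeta]=-\varsigma x_0\operatorname{tr}M+O(\|M\|_{op}),$$
$$E[(x'\tilde\zeta)^2\tilde\zeta'M\tilde\zeta]=\big(\kappa x_0^2+|x_1|^2Eh^4\big)\operatorname{tr}M+O(\|M\|_{op}).$$
This proves A2.

Put $\psi=h^2(1-z\xi)$ and $\chi=\varsigma+\kappa z$. In both cases $\psi$ is affine in $\xi$, with $E\psi=1+\varsigma z$ and $E\psi\xi=-\chi$. Therefore
$$\psi=\omega^2-\chi(z+\xi),\qquad E(\psi/h)^2=E[\psi(1-z\xi)]=\omega^2. \tag{C.1}$$

**2. The markets.** Define
$$a_0=(1-\epsilon/2)\frac\tau\omega,\qquad k=\Big\lceil\frac d{\omega^4a_0^2}\Big\rceil,\qquad a=\frac{\sqrt{d/k}}{\omega^2}.$$
Then $k\asymp\Delta/\tau^2\to\infty$ and $a/a_0\to1$. Also $k=O(\Gamma/\tau)$, so $\lfloor N/k\rfloor\ge e^{t^2/2}$ for large $T$.

Take $k$ disjoint blocks of $\lfloor N/k\rfloor$ assets, and select one asset from each block uniformly and independently. Let $u$ equal $a$ at the selected assets and zero elsewhere. Set
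$$\Lambda^2=(\omega^2ka)^2+(z+\chi\omega^2ka^2)^2,\qquad c=\frac{\omega^2ka}\Lambda,\qquad\varrho=\frac{z+\chi\omega^2ka^2}\Lambda.$$
These three numbers do not depend on which assets are selected. Define
$$r=\varrho(z+\xi)\mathbf 1+c(\psi u+hG). \tag{C.2}$$

By (C.1), $r=c\omega^2u+(z+\xi)l+chG$, where $l=\varrho\mathbf 1-c\chi u$. Thus
$$\mu=c\omega^2u+zl,\qquad\Sigma=ll'+c^2I.$$
Assumptions A1 and A2 are inherited from $\tilde\zeta$, as in Appendix A. The loading $l_j$ equals $z/\Lambda\in[0,\varrho]$ at selected assets and $\varrho$ elsewhere. Hence $\Sigma_{jj}\le\varrho^2+c^2=1$.

Also $\omega^2l'u/c=z$, which gives
$$\Sigma^{-1}\mu=\omega^2u/c,\qquad\mu'\Sigma^{-1}\mu=\omega^4ka^2+z^2=\theta,\qquad\|\Sigma^{-1}\mu\|_1=\Lambda.$$

It remains to check A4. We have
$$\omega^2ka=\frac d{\omega^2a}\le(1+o(1))\frac{1-\epsilon}{1-\epsilon/2}\sqrt{(\Gamma^2-1)\theta}.$$
Since $\Delta=O(\Gamma\tau)$, we also have
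$$(z+\chi\omega^2ka^2)^2\le\theta+O(\Delta)=\theta+o(\Gamma^2-1).$$
Hence $\Lambda\le\Gamma\sqrt\theta$ for large $T$, and all these markets satisfy A1–A4.

**3. The selected assets cannot be found.** For every $w\ne0$, the Cauchy–Schwarz inequality gives
$$SR(w)^2=\frac{(z\,w'l+c\omega^2w'u)^2}{(w'l)^2+c^2|w|^2}\le z^2+\omega^4\frac{(w'u)^2}{|w|^2}. \tag{C.3}$$

Reveal $\xi_1,\dots,\xi_T$ to the investor. By (C.2), the returns are then equivalent to the observations $(\psi_s/h_s)u+G_s$. Conditionally on the $\xi_s$, a sufficient statistic is $Z\sim N(Hu,I)$, where $H^2=\sum_s(\psi_s/h_s)^2$. By (C.1) and Chebyshev's inequality,
$$Ha=(1-\epsilon/2+o_p(1))\,t.$$

The blocks are independent under the posterior. Within a block, the posterior probabilities are $\pi_j\propto\exp(HaZ_j)$. Let $j_*$ be the selected asset in that block. The block has at least $e^{t^2/2}$ assets, so with probability tending to one,
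$$Z_{j_*}\le(1-\epsilon/3)t\qquad\text{and}\qquad\max_{j\ne j_*}Z_j\ge(1-\epsilon/4)t.$$
It follows that $\pi_{j_*}\to0$ in probability. Therefore $E\sum_j\pi_j^2=E\pi_{j_*}\to0$.

Summing over blocks, the posterior mean $\bar u$ satisfies $E|\bar u|^2=o(ka^2)$. The posterior covariance matrix of $u$ is block diagonal, with operator norm at most $a^2$. For any rule, (C.3) now gives
$$E\big(SR(\widetilde w)^2-z^2\big)_+\le\omega^4\big(E|\bar u|^2+a^2\big)=o(d),$$
where the expectation includes the random choice of $u$. Some fixed $u$ therefore satisfies the same bound. Since $z^2=\theta-(1-\epsilon)\Delta$, Markov's inequality completes the proof. □

## Appendix D Proof of Corollary 1

Suppose that $\Gamma^2\log(e+N/T)=o(T)$. Then $\Gamma=o(\sqrt T)$, so A5 holds. Moreover,
$$\gamma^2\le\frac{2\Gamma^2}T\Big(\log\frac NT+\log\frac{\sqrt T}\Gamma\Big)\to0.$$
Thus $\Delta\to0$. Theorem 1 and the inequality $\mu'\widehat w\le\sqrt\theta\,\|\widehat w\|$ give (1.1).

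Conversely, suppose that a rule achieves (1.1) uniformly. Then there is a sequence $\epsilon_T\to0$ such that its squared Sharpe ratio exceeds $\theta-\epsilon_T$ with probability tending to one, uniformly. Suppose also that $\Gamma^2\log(e+N/T)\ge cT$ along a subsequence. Put
$$\delta_T=\max(\sqrt{\epsilon_T},T^{-1/4}),\qquad\Gamma'=\min(\Gamma,\delta_T\sqrt T).$$
Assumption A5 holds for $\Gamma'$. For large $T$, the corresponding $t'$ satisfies
$$t'^2\ge2\log\frac N{\delta_TT}\ge\log(e+N/T).$$
Hence $\gamma'\gtrsim\delta_T$ along the subsequence.

The normal markets with bound $\Gamma'$ belong to the original class. By Theorem 2 with $(\varsigma,\kappa)=(0,1)$, in some of them the rule loses at least a constant multiple of $\delta_T$, with probability tending to one. Since $\epsilon_T=o(\delta_T)$, this is a contradiction. □
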